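\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[mathscr]{euscript}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Hnull}{\mathscr{H}_0}

\title{A Short Proof of the Null Limit of the Omnibus Test\\
for Unknown Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luedtke, van der Laan and Carone constructed a test of whether two unknown
functions of an observation have the same distribution, and showed that its
statistic has a weighted chi-squared null limit. We give a short,
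self-contained proof of this theorem, together with the differentiability
results and remainder bounds that support it. The kernel of their
$U$-statistic factors through an explicit complex exponential. The analysis
then reduces to the inequality $|e^{ix}-1-ix|\le x^2/2$ and the expansion of a
square. The argument also shows that one of the three hypotheses of the
theorem follows from the other two, and that the null remainder is of fourth
rather than third order.
\end{abstract}
{\small\textbf{Keywords:} characteristic function, degenerate $U$-statistic,
maximum mean discrepancy, second-order pathwise differentiability.}

\section{Introduction}

Questions about treatment effects and regression curves often concern the
distribution of a function that must itself be learned from data. A test that
treats the learned function as known inherits its estimation error, and with
flexible learners this error can dominate the sampling noise. The main task in
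justifying a corrected test is to show that the error has been removed.

To be specific, let $O_1,\ldots,O_n$ be independent copies of $O\sim P_0$,
where $P_0$ is an arbitrary member of a nonparametric model $\mathscr{M}$.
Each $P\in\mathscr{M}$ determines bounded real functions $R_P$ and $S_P$ of the
observation. A subscript $0$ denotes evaluation at $P_0$. The hypothesis of
interest is
\[
\Hnull:\ R_0(O)\stackrel{d}{=}S_0(O).
\]
For example, if $R_P$ is a conditional average treatment effect and
$S_P\equiv0$, then $\Hnull$ says that the effect vanishes in almost every
stratum.

\citet{LvC}, hereafter LvC, tested $\Hnull$ with a bias-corrected estimator
$\psi_n$ of the squared maximum mean discrepancy (MMD) of \citet{Gretton}.
Their main result, Theorem~4, gives the null limit of $n\psi_n$ under three
conditions. Most of their work goes into its supporting results. Their
Theorems~1 and~2 establish pathwise differentiability, from which they deduce
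that the weights in the limit are nonnegative, and their Theorem~3 and Lemma~1
control the effect of estimating $R_0$ and $S_0$. The proofs expand separately
the four double integrals that make up the MMD, with Taylor remainders of up to
fourth order, and track the terms that cancel under $\Hnull$. Our numbering of
their results, and all comparisons, refer to the arXiv version.

Later work on other parameters has shown the advantage of correcting a
Hilbert-valued quantity first and squaring its norm afterwards. We take this
principle from \citet{LC}. Its closest use is by \citet{Wornbard}, who correct
the kernel features of estimated residuals by means of derivatives of the
feature map. \citet[Appendix~F]{AL} and \citet[Proposition~B.20]{Leman} derive
the null second-order structure of a counterfactual MMD from a first-order
expansion. These papers use sample splitting, which the theorem of LvC does not
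require, and we know of no second proof of that theorem. We also borrow the
expression of the MMD as a distance between characteristic functions
\citep[see][]{Sriperumbudur} and the usual first-order correction for the mean
of a smooth function of an estimated regression \citep[see, e.g.,][]{Levy}.

Our proof has three steps. First, the kernel of LvC is, at every $P$, exactly
the Gram kernel of an explicit function $g_P$ (Lemma~\ref{lem:gram}).
Nonnegativity of the weights is then immediate. Second, one scalar Taylor
inequality bounds the bias of $g_P$ under any other distribution $Q$
(Lemma~\ref{lem:bias}). Taking $Q=P_0$ gives both remainder bounds, and taking
$P=P_0$ gives both differentiability theorems. Third, the Cauchy--Schwarz
inequality disposes of the term for which LvC use a Donsker condition. No
cancellations need to be tracked. Unlike the Hilbert-valued theory, the argument
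needs no reproducing kernel Hilbert space, Fr\'echet derivatives of a feature
map, or infinite-dimensional central limit theorem.

Section~\ref{sec:mmd} states the two lemmas and their consequences for the MMD.
Section~\ref{sec:test} states the main theorem, Section~\ref{sec:ill}
illustrates it, and Section~\ref{sec:concl} concludes. Our Theorems~1--4 contain
the theorems of LvC with the same numbers. Appendices~A and~B supply routine
background on submodels and $U$-statistics. The argument proper is in
Appendix~C.

\section{Properties of the discrepancy}\label{sec:mmd}

\subsection{Definitions}

As in LvC, we assume throughout that for each $T\in\{R,S\}$ there is a
measurable summary $X^T$ of $O$ for which the following conditions hold. In
them, $dP_t=(1+th)\,dP$, where $P\in\mathscr{M}$ and $h$ is any bounded function
with $Ph=0$.
\begin{enumerate}[label=(S\arabic*)]
\item $T_P$ is a measurable function of $X^T$, bounded uniformly in $P$.
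\item Outside a $P_0$-null set of $o$, the map $t\mapsto T_{P_t}(o)$ is twice
differentiable on a common interval around zero, with both derivatives bounded
uniformly in $o$.
\item There are functions $D_P^T$, bounded by a constant $B$ free of $P$, such
that
\[
E_P[D_P^T\mid X^T]=0,\qquad
\frac{d}{dt}T_{P_t}\Big|_{t=0}=E_P[D_P^T h\mid X^T].
\]
\end{enumerate}
For $T,U\in\{R,S\}$, write $u=T_P(o_1)-U_P(o_2)$, $a=D_P^T(o_1)$ and
$c=D_P^U(o_2)$, and set
\begin{align*}
\Phi^{TU}(P)&\triangleq\iint e^{-u^2}\,dP(o_1)\,dP(o_2),\\
\Gamma_P^{TU}(o_1,o_2)&\triangleq\left\{1+2u(c-a)-(4u^2-2)ac\right\}e^{-u^2}.
\end{align*}
The squared MMD and the kernel of LvC are
\[
\Psi\triangleq\Phi^{RR}-2\Phi^{RS}+\Phi^{SS},\qquad
\Gamma_P\triangleq\Gamma_P^{RR}-\Gamma_P^{RS}-\Gamma_P^{SR}+\Gamma_P^{SS}.
\]
We write $\psi_0\triangleq\Psi(P_0)$, $Q^2$ for the product measure
$Q\times Q$, and $\norm{\cdot}_{p,Q}$ for the $L^p(Q)$ norm. A kernel $G$ is
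\emph{one-degenerate} if it is symmetric and
$\int G(\cdot,o)\,dP_0(o)=0$ almost surely.

\subsection{Factorization and bias}

Let $\nu$ be the $N(0,2)$ distribution. For complex functions of a real
variable $\omega$, put
$\ip{v}{w}\triangleq\operatorname{Re}\int v\bar w\,d\nu$ and
$\norm{v}^2\triangleq\ip{v}{v}$. Define the following functions of $\omega$:
\[
g_P^T(o)\triangleq\left\{1+i\omega D_P^T(o)\right\}e^{i\omega T_P(o)},\qquad
g_P\triangleq g_P^R-g_P^S,\qquad
\mu_P\triangleq P\left(e^{i\omega R_P}-e^{i\omega S_P}\right).
\]
Expectations over $o$ are taken at each fixed $\omega$. The bound
$|g_P(o)|\le2+2B|\omega|$ justifies every use of Fubini's theorem below, and
shows that $\norm{g_P(o)}\le C$ for a constant $C$ depending only on $B$. Since
$\mu_0$ is the difference of the characteristic functions of $R_0(O)$ and
$S_0(O)$, it vanishes under $\Hnull$.

\begin{lemma}[Factorization]\label{lem:gram}
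For every $P\in\mathscr{M}$,
\[
\Gamma_P(o_1,o_2)=\ip{g_P(o_1)}{g_P(o_2)},\qquad
\Psi(P)=\norm{\mu_P}^2,\qquad Pg_P=\mu_P.
\]
Consequently, for every distribution $Q$ and real $f\in L^2(Q)$,
\begin{equation}\label{eq:square}
\iint\Gamma_P(o_1,o_2)f(o_1)f(o_2)\,dQ(o_1)\,dQ(o_2)=\norm{Q(fg_P)}^2,
\end{equation}
and $\Gamma_0$ is one-degenerate under $\Hnull$.
\end{lemma}

For $P,Q\in\mathscr{M}$, the error in linearizing $T$ at $P$ is
\begin{equation}\label{eq:r}
r^T_{P,Q}\triangleq T_P-T_Q+E_Q[D_P^T\mid X^T].
\end{equation}
With maxima taken pointwise over $T\in\{R,S\}$, set
\[
L_{P,Q}\triangleq\max_T|r^T_{P,Q}|,\quad
M_{P,Q}\triangleq\max_T|T_P-T_Q|,\quad
K(P,Q)\triangleq\norm{L_{P,Q}}_{1,Q}+\norm{M_{P,Q}}_{2,Q}^2.
\]

\begin{remark}
For $Q=P_0$, these four quantities are $\Rem_P^T$, $L_P^{RS}$, $M_P^{RS}$ and
$K_{1P}$ in LvC. Their displayed definition of $\Rem_P^T$ has a misprinted sign
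on the conditional expectation. The sign in \eqref{eq:r} is the one used in
their proofs and examples; it gives $r^T_{P,Q}=0$ for a regression function.
\end{remark}

\begin{lemma}[Bias]\label{lem:bias}
For all $P,Q\in\mathscr{M}$, we have $\norm{Qg_P-\mu_Q}\le\sqrt{12}\,K(P,Q)$.
\end{lemma}

\subsection{Differentiability and remainder bounds}

Lemma~\ref{lem:bias}, with $P=P_0$ and $Q$ moving along a submodel, yields the
next two theorems. The terminology is recalled in Appendix~A.

\begin{theorem}[First-order differentiability]\label{thm:first}
The parameter $\Psi$ is pathwise differentiable at every $P_0\in\mathscr{M}$,
with canonical gradient
$D_1^\Psi(o)=2\{\int\Gamma_0(o,o_2)\,dP_0(o_2)-\psi_0\}$.
\end{theorem}

\begin{theorem}[Second-order differentiability under $\Hnull$]\label{thm:second}
Under $\Hnull$, $D_1^\Psi=0$ and $\Psi$ is second-order pathwise differentiable
at $P_0$, with second-order canonical gradient $2\Gamma_0$.
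\end{theorem}

The remainder in the second-order expansion of LvC is
$\Rem_P^\Psi\triangleq P_0^2\Gamma_P-\psi_0$. It is bounded by the same lemma,
now with $Q=P_0$.

\begin{theorem}[Remainder bounds]\label{thm:rem}
For every $P\in\mathscr{M}$, we have $|\Rem_P^\Psi|\le2\sqrt{12}\,C\,K(P,P_0)$.
Under $\Hnull$,
\[
0\le\Rem_P^\Psi=\norm{P_0g_P}^2\le12\,K(P,P_0)^2.
\]
\end{theorem}

With $L=L_{P,P_0}$ and $M=M_{P,P_0}$, the null bound of LvC is a constant
multiple of
\begin{equation}\label{eq:old}
\norm{L}_{2,P_0}\norm{M}_{2,P_0}+\norm{L}_{1,P_0}^2+\norm{M}_{4,P_0}^4.
\end{equation}
Because $K(P,P_0)^2\le2\norm{L}_{1,P_0}^2+2\norm{M}_{4,P_0}^4$,
Theorem~\ref{thm:rem} implies that bound even with its first term deleted. In
the usual situation where $L$ is of second order, this is the only third-order
term.

\section{Inference under the null}\label{sec:test}

Let $\hat P_n\in\mathscr{M}$ be any estimator of $P_0$; it may be computed from
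$O_1,\ldots,O_n$. Write $\Gamma_n$ and $\Rem_n^\Psi$ for $\Gamma_P$ and
$\Rem_P^\Psi$ at $P=\hat P_n$. Let $P_n$ be the empirical distribution and
$\Un G\triangleq\{n(n-1)\}^{-1}\sum_{j\ne k}G(O_j,O_k)$. The test statistic is
$\psi_n\triangleq\Un\Gamma_n$. Let $P_0\Gamma_n$ denote the function
$\int\Gamma_n(\cdot,o)\,dP_0(o)$, and define the centered kernel
\[
\tilde\Gamma_n(o_1,o_2)\triangleq
\Gamma_n(o_1,o_2)-P_0\Gamma_n(o_1)-P_0\Gamma_n(o_2)+P_0^2\Gamma_n.
\]
LvC assume all three of the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item $n(P_n-P_0)P_0\Gamma_n=o_{P_0}(1)$.
\item $n\Un(\tilde\Gamma_n-\Gamma_0)=o_{P_0}(1)$.
\item $n\Rem_n^\Psi=o_{P_0}(1)$.
\end{enumerate}

\begin{theorem}[Limit distribution under $\Hnull$]\label{thm:main}
Assume $\Hnull$, (C2) and (C3). Then (C1) holds, and
\[
n\psi_n=n\Un\Gamma_0+o_{P_0}(1)\ \rightsquigarrow\ \sum_{k}\lambda_k(Z_k^2-1).
\]
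Here the $Z_k$ are independent $N(0,1)$ variables, and the $\lambda_k$ are the
eigenvalues, with multiplicity, of the operator
$f\mapsto\int\Gamma_0(\cdot,o)f(o)\,dP_0(o)$ on $L^2(P_0)$. Every $\lambda_k$ is
nonnegative.
\end{theorem}

By Theorem~\ref{thm:rem}, (C3) holds under $\Hnull$ whenever
$K(\hat P_n,P_0)=o_{P_0}(n^{-1/2})$. LvC note that sample splitting reduces (C2)
to a consistency requirement. This gives a version stated entirely in terms of
the nuisance functions.

\begin{corollary}[Sample splitting]\label{cor:split}
Assume $\Hnull$, and let $\hat P_n$ be independent of $O_1,\ldots,O_n$. If
$K(\hat P_n,P_0)=o_{P_0}(n^{-1/2})$ and
$\norm{D^T_{\hat P_n}-D_0^T}_{2,P_0}=o_{P_0}(1)$ for $T\in\{R,S\}$, then the
conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\section{Illustration}\label{sec:ill}

Consider Example~1 of LvC. Here $O=(W,A,Y)$, the treatment $A$ is binary, the
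outcome $Y$ is bounded, and $\pi_P(a,w)\triangleq P(A=a\mid W=w)$ is uniformly
bounded away from zero. With $m_P(a,w)\triangleq E_P[Y\mid A=a,W=w]$, take
$X^R=W$, $S_P\equiv D_P^S\equiv0$ and
\[
R_P(o)=m_P(1,w)-m_P(0,w),\qquad
D_P^R(o)=\frac{2a-1}{\pi_P(a,w)}\{y-m_P(a,w)\}.
\]
Under $\Hnull$ we have $g_0=i\omega D_0^R$, so that
$\Gamma_0(o_1,o_2)=2D_0^R(o_1)D_0^R(o_2)$. The limit is therefore
$2\norm{D_0^R}_{2,P_0}^2(Z_1^2-1)$, as in Corollary~2 of LvC. Moreover,
\[
r^R_{P,P_0}(o)=\sum_{a=0}^1(2a-1)
\left\{1-\frac{\pi_0(a,w)}{\pi_P(a,w)}\right\}\{m_P(a,w)-m_0(a,w)\}.
\]
If $\epsilon_\pi$ and $\epsilon_m$ are the $L^2(P_0)$ errors of $\pi_P$ and
$m_P$, the Cauchy--Schwarz inequality gives
$K(P,P_0)=O(\epsilon_\pi\epsilon_m+\epsilon_m^2)$. Hence (C3) holds when both
errors are $o_{P_0}(n^{-1/4})$. By comparison, \eqref{eq:old} can be of order
$\epsilon^3$ when both errors are pointwise of order $\epsilon$. It then yields
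(C3) only for $\epsilon=o_{P_0}(n^{-1/3})$.

\section{Concluding remarks}\label{sec:concl}

Under the null, the second-order gradient of $\Psi$ and the remainder of its
expansion both arise by squaring a first-order quantity. This explains why the
conditional gradients $D_P^R$ and $D_P^S$ suffice for a second-order theory. We
have not revisited the results of LvC on degeneracy outside $\Hnull$, the choice
of cutoff, or power. The proof of the null limit does not depend on them.

\section*{Appendix A: Pathwise differentiability}

Consider submodels $dP_t=(1+th_1+t^2h_2)\,dP_0$, where $h_1$ and $h_2$ are
bounded and have $P_0$-mean zero. A mean-zero $D_1^\Psi\in L^2(P_0)$ is the
canonical gradient of $\Psi$ if $\Psi(P_t)-\psi_0=tP_0(D_1^\Psi h_1)+o(t)$ along
all such submodels. When $D_1^\Psi=0$, a one-degenerate
$D_2^\Psi\in L^2(P_0^2)$ is the second-order canonical gradient if, along all of
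them,
\[
\Psi(P_t)-\psi_0=\frac{t^2}{2}\iint D_2^\Psi(o_1,o_2)h_1(o_1)h_1(o_2)
\,dP_0(o_1)\,dP_0(o_2)+o(t^2).
\]
For $T\in\{R,S\}$, we use only the first-order facts
\begin{equation}\label{eq:path}
\norm{T_{P_t}-T_0}_{\infty,P_0}=O(|t|),\qquad
\norm{T_{P_t}-T_0-tE_{P_0}[D_0^Th_1\mid X^T]}_{1,P_0}=o(|t|).
\end{equation}

LvC apply (S2) and (S3) directly to these submodels, with bounds uniform in
small $t$. On that reading \eqref{eq:path} is just Taylor's theorem. It also
follows from the conditions as stated for linear submodels. Indeed, let
$dQ_s=q_s\,dP_0$ with $q_s=q_0+s(q_1-q_0)$, where $q_0$ and $q_1$ are densities
uniformly close to one. Around each $s\in[0,1]$, this is a linear submodel with
$h=(q_1-q_0)/q_s$. By (S2) and compactness, $s\mapsto T_{Q_s}$ is almost surely
continuously differentiable on $[0,1]$. By (S3), its derivative is almost surely
bounded by $2B\sup|q_1-q_0|$ at all rational $s$, and hence at all $s$. Thus
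$|T_{Q_1}-T_{Q_0}|\le2B\sup|q_1-q_0|$ almost surely. This gives the first part
of \eqref{eq:path}, and shows that deleting $h_2$ changes $T_{P_t}$ by $O(t^2)$.
For $h_2=0$, the second part follows from (S3) and bounded convergence.

\section*{Appendix B: Degenerate $U$-statistics}

The following result for a fixed kernel is classical
\citep[Section~5.5.2]{Serfling}, and LvC cite it. We include the standard proof
for completeness.

\begin{lemma}\label{lem:U}
Let $G\in L^2(P_0^2)$ be one-degenerate, and let $\lambda_k$ be the nonzero
eigenvalues of its integral operator. Then $E(n\Un G)^2\le4P_0^2G^2$ for
$n\ge2$, and $n\Un G\rightsquigarrow\sum_k\lambda_k(Z_k^2-1)$.
\end{lemma}

\begin{proof}
The variables $G(O_j,O_k)$, $j<k$, are centered and uncorrelated. Hence
$E(n\Un G)^2=\frac{2n}{n-1}P_0^2G^2$, which proves the bound.

By the spectral theorem for symmetric square-integrable kernels,
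$G=\sum_k\lambda_kf_k\otimes f_k$ in $L^2(P_0^2)$, where the eigenfunctions
$f_k$ are orthonormal and $\sum_k\lambda_k^2<\infty$. Degeneracy gives
$P_0f_k=0$. For the $m$th partial sum $G_m$, the central limit theorem in
$\mathbb{R}^m$ and the law of large numbers give
\[
n\Un G_m=\frac{n}{n-1}\sum_{k\le m}\lambda_k
\left\{(\sqrt n\,P_nf_k)^2-P_nf_k^2\right\}
\ \rightsquigarrow\ \sum_{k\le m}\lambda_k(Z_k^2-1).
\]
Both $n\Un(G-G_m)$ and $\sum_{k>m}\lambda_k(Z_k^2-1)$ have second moment at most
$4\sum_{k>m}\lambda_k^2$. This bound is free of $n$ and tends to zero, so we may
let $m\to\infty$.
\end{proof}

\section*{Appendix C: Proofs}

\subsection*{Proofs for Section~\ref{sec:mmd}}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
The characteristic function of $\nu$ is $\kappa(u)=e^{-u^2}$. Differentiating it
under the integral sign gives
\begin{align*}
\int(1+i\omega a)(1-i\omega c)e^{i\omega u}\,d\nu(\omega)
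&=\kappa(u)+(a-c)\kappa'(u)-ac\,\kappa''(u)\\
&=\left\{1+2u(c-a)-(4u^2-2)ac\right\}e^{-u^2}.
\end{align*}
That is, $\ip{g_P^T(o_1)}{g_P^U(o_2)}=\Gamma_P^{TU}(o_1,o_2)$. The case $a=c=0$,
integrated against $P^2$, gives
$\ip{Pe^{i\omega T_P}}{Pe^{i\omega U_P}}=\Phi^{TU}(P)$. The first two identities
follow by bilinearity. The third holds because $T_P$ is a function of $X^T$ and
$E_P[D_P^T\mid X^T]=0$. Fubini's theorem gives \eqref{eq:square}. It also gives
$\int\Gamma_0(o,o_2)\,dP_0(o_2)=\ip{g_0(o)}{\mu_0}$, which is zero under
$\Hnull$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Fix $\omega$ and $T$, and put $\Delta=T_Q-T_P$, so that
$E_Q[D_P^T\mid X^T]=\Delta+r^T_{P,Q}$. Conditioning on $X^T$,
\[
Q\left(g_P^T-e^{i\omega T_Q}\right)
=Q\left[e^{i\omega T_P}
\left\{i\omega r^T_{P,Q}-\left(e^{i\omega\Delta}-1-i\omega\Delta\right)\right\}\right].
\]
Apply $|e^{ix}-1-ix|\le x^2/2$ and add the bounds for $T=R$ and $T=S$ to get
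\[
|Qg_P-\mu_Q|\le2|\omega|\,\norm{L_{P,Q}}_{1,Q}+\omega^2\norm{M_{P,Q}}_{2,Q}^2.
\]
The claim follows because $\norm{2\omega}=\sqrt8$ and
$\norm{\omega^2}=\sqrt{12}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:first} and~\ref{thm:second}]
Take a submodel as in Appendix~A. By Bayes' formula,
\[
E_{P_t}[D_0^T\mid X^T]
=\frac{E_{P_0}[D_0^T(th_1+t^2h_2)\mid X^T]}{1+E_{P_0}[th_1+t^2h_2\mid X^T]}
=tE_{P_0}[D_0^Th_1\mid X^T]+O(t^2)
\]
uniformly. Since $P_t\le2P_0$ for small $t$, \eqref{eq:path} shows that
$K(P_0,P_t)=o(|t|)$. By Lemma~\ref{lem:bias}, with errors measured in
$\norm{\cdot}$,
\[
\mu_{P_t}=P_tg_0+o(|t|)=\mu_0+tP_0(h_1g_0)+o(|t|).
\]
Taking squared norms gives
$\Psi(P_t)=\psi_0+2tP_0\{h_1\ip{g_0}{\mu_0}\}+o(|t|)$. The centered version of
the bounded function $2\ip{g_0}{\mu_0}$ is $D_1^\Psi$, which proves
Theorem~\ref{thm:first}. Under $\Hnull$ we have $\mu_0=0$. Then $D_1^\Psi=0$,
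and the same squared norm is
\[
\Psi(P_t)=t^2\norm{P_0(h_1g_0)}^2+o(t^2).
\]
As $\Gamma_0$ is bounded and one-degenerate, \eqref{eq:square} gives
Theorem~\ref{thm:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rem}]
By Lemma~\ref{lem:gram},
\[
\Rem_P^\Psi=\norm{P_0g_P}^2-\norm{\mu_0}^2=\ip{P_0g_P-\mu_0}{P_0g_P+\mu_0}.
\]
The first factor has norm at most $\sqrt{12}\,K(P,P_0)$ by Lemma~\ref{lem:bias}.
The second has norm at most $2C$, and under $\Hnull$ it equals the first.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:test}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The kernel $\Gamma_0$ is bounded and one-degenerate, so $n\Un\Gamma_0$ has the
stated limit by Lemma~\ref{lem:U}. If $f_k$ is a unit eigenfunction, then
$\lambda_k=\norm{P_0(f_kg_0)}^2\ge0$ by \eqref{eq:square}.

Put $b_n=P_0g_{\hat P_n}$ and $\tilde g_n=g_{\hat P_n}-b_n$. By
Lemma~\ref{lem:gram},
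$\tilde\Gamma_n(o_1,o_2)=\ip{\tilde g_n(o_1)}{\tilde g_n(o_2)}$ and
\begin{equation}\label{eq:decomp}
n\psi_n=n\Un\tilde\Gamma_n+2n\ip{P_n\tilde g_n}{b_n}+n\norm{b_n}^2.
\end{equation}
The first term is $n\Un\Gamma_0+o_{P_0}(1)$ by (C2), and so is $O_{P_0}(1)$. The
last is $n\Rem_n^\Psi=o_{P_0}(1)$ by (C3). For the middle term, separate the
diagonal of the double sum and use $\norm{\tilde g_n(o)}\le2C$ to obtain
\[
n\norm{P_n\tilde g_n}^2=(n-1)\Un\tilde\Gamma_n+P_n\norm{\tilde g_n}^2=O_{P_0}(1).
\]
By the Cauchy--Schwarz inequality, $n\ip{P_n\tilde g_n}{b_n}=o_{P_0}(1)$. This is
(C1), because $\ip{P_n\tilde g_n}{b_n}=(P_n-P_0)P_0\Gamma_n$. Substitution in
\eqref{eq:decomp} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:split}]
Theorem~\ref{thm:rem} gives (C3) and $\norm{b_n}=o_{P_0}(1)$. Hence
$\sup|\tilde\Gamma_n-\Gamma_n|\le3C\norm{b_n}=o_{P_0}(1)$. Next,
$\Gamma_P(o_1,o_2)$ is a fixed smooth function of the values of $R_P$, $S_P$,
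$D_P^R$ and $D_P^S$ at $o_1$ and $o_2$, and is therefore Lipschitz in these
bounded arguments. Each of the four functions is estimated consistently in
$L^2(P_0)$, so $P_0^2(\tilde\Gamma_n-\Gamma_0)^2=o_{P_0}(1)$. Conditionally on
$\hat P_n$, the kernel $\tilde\Gamma_n-\Gamma_0$ is fixed and one-degenerate.
The moment bound in Lemma~\ref{lem:U} and Chebyshev's inequality give (C2).
\end{proof}

\end{document}
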